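# A dimension threshold for learning harmonizable kernels from one Gaussian sample path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonizable kernels describe non-stationary Gaussian processes by a measure on pairs of frequencies, and they are usually fitted to a single realization. We determine, on the scale of power laws, how thin the support of this measure must be for one realization to suffice. We consider centered Gaussian processes on $\mathbb Z^D$ whose spectral measure has a bounded envelope and an unknown support covered by $Ar^{-\alpha}$ cubes of side $r$. Here $D\le\alpha\le 2D$, and $A$ is a sufficiently large constant. Given one path on a window of radius $N$, the minimax error for kernel values at fixed inputs lies between constant multiples of $\delta^{1/2}$ and $\delta^{1/12}$, where $\delta=\alpha-D+1/\log N$. Consistent learning is therefore possible exactly when $\alpha=D$. It then needs no smoothness or geometric regularity, and the support may be a fractal dust. For each $\alpha>D$, the minimax error from $m$ infinitely long paths has order $m^{-1/2}$, as for the sample covariance. The estimators use *spectral replicates*, nonlinear Fourier features that act as repeated observations although they come from one path.

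## 1 INTRODUCTION

The kernel of a Gaussian process (GP) is usually learned from data, and spectral representations are a standard way to parametrize the search. Stationary kernels come from measures on frequencies (Wilson and Adams, 2013), and non-stationary kernels from measures on pairs of frequencies (Samo and Roberts, 2015; Remes et al., 2017). Shen et al. (2018) developed the second approach within Loève's class of harmonizable kernels, and gave a mixture family that is dense in this class under pointwise convergence. Later work treats multiple outputs (Altamirano and Tobar, 2022) and neural spectral densities (Jawaid et al., 2026).

Denseness shows that the right kernel can be approximated. It leaves open whether the data can find it. A regression dataset is one draw of the process. Under stationarity, translates of that draw serve as repetitions. Without stationarity it is unclear whether even the variance $k(0,0)$ can be recovered, because $f(0)$ is observed only once.

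The time series literature gives positive answers when the spectral support has a special shape (Table 1). Lii and Rosenblatt (2002) estimate spectral mass on given lines, and Napolitano (2003) on given curves. Lii and Rosenblatt (2006) locate finitely many unknown lines parallel to the diagonal. These methods smooth a periodogram along the support, so they need a support that can be followed.

| Spectral support | Support known | Learnable from one path | Reference |
|---|---|---|---|
| Lines | yes | yes | Lii and Rosenblatt (2002) |
| Curves | yes | yes | Napolitano (2003) |
| Finitely many lines of slope one | no | yes | Lii and Rosenblatt (2006) |
| Any set covered by $O(r^{-D})$ cubes | no | yes | Theorems 2 and 3 |
| Any set covered by $O(r^{-\alpha})$ cubes, $\alpha>D$ | no | no | Theorem 4 |

*Table 1: Estimation from one realization. The first three rows concern time series with regular spectral densities. The last two concern centered GPs on $\mathbb Z^D$ with a bounded spectral envelope.*

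We show that the size of the support decides the question, whatever its shape. For centered GPs on $\mathbb Z^D$, our contributions are as follows.

- We find the threshold. Under a bounded spectral envelope, supports with covering numbers $O(r^{-\alpha})$ permit consistent learning from one path at $\alpha=D$, and at no larger $\alpha$. At the threshold, the minimax error lies between two powers of $1/\log N$.
- We introduce *spectral replicates*, which give explicit estimators with no search over supports.
- We construct a single estimator that converges almost surely whenever the covariance operator is bounded and the spectrum lies on countably many sets with covering numbers $O(r^{-D})$. It still recovers this component when an absolutely continuous spectrum is added.

## 2 HARMONIZABLE KERNELS AND SPECTRAL DIMENSION

In this section we define the kernel classes, give examples, and state the main theorem. Throughout, $f\sim\mathcal{GP}(0,k)$ is real-valued on $\mathbb Z^D$, $|x|$ is the maximum norm of an input, and $\Omega=[0,1)^D$ is the frequency torus. We write $K$ for the operator with matrix $k$ on $\ell^2(\mathbb Z^D)$.

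### 2.1 Kernel classes

**Definition 1.** A kernel is *harmonizable* if, for a finite complex measure $\mu$,
$$k(x,x')=\int_{\Omega\times\Omega}e^{2\pi\mathrm i(\omega^\top x-\xi^\top x')}\,\mu(d\omega,d\xi).$$
Its *spectral envelope* is at most $A$ if $|\mu|(E\times\Omega)\le A\,\mathrm{Leb}(E)$ for all Borel sets $E$.

For a stationary kernel, the envelope condition says that the spectral density is at most $A$. In general it implies $K\preceq AI$, by the symmetry of $|\mu|$ and the Cauchy–Schwarz inequality.

**Definition 2.** The class $\mathcal K_\alpha(A)$ consists of the harmonizable kernels with envelope at most $A$ such that, for every $r\in(0,1]$, the support of $\mu$ can be covered by at most $Ar^{-\alpha}$ cubes of side $r$. A subset of $\Omega\times\Omega$ is *thin* if it can be covered by $O(r^{-D})$ such cubes.

For $\alpha<D$ the support projects onto a null set, so the class contains only the zero kernel. For $\alpha=2D$ and $A\ge4^D$ the covering condition is automatic.

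### 2.2 Examples

Stationary spectra lie on the diagonal, which is thin. Modulation and frequency warping produce lines and Lipschitz graphs, which are also thin.

A thin set need not resemble a curve. Take $D=1$ and apply the permutation $(0,1,2,3)\mapsto(1,3,0,2)$ to every base-4 digit of a frequency. This map preserves Lebesgue measure. Its graph lies on a rotated four-corner Cantor set, which is thin and purely unrectifiable. Adding to white noise a copy of itself with frequencies scrambled in this way gives a kernel in $\mathcal K_1(A)$ for a suitable $A$.

At the other extreme, the harmonizable mixture kernels of Shen et al. (2018) have spectral densities with respect to Lebesgue measure in dimension $2D$.

### 2.3 The dimension threshold

Suppose that $m$ independent paths are observed on $\{|x|\le N\}$, where $N=\infty$ is allowed. Fix $\rho\ge0$ and define
$$\mathcal R_m(\alpha,N)=\inf_{\hat k}\ \sup_{k\in\mathcal K_\alpha(A)}\ \max_{|x|,|x'|\le\rho}\mathbb E\,|\hat k(x,x')-k(x,x')|.$$
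Estimators may be randomized. This loss corresponds to the pointwise convergence used in denseness theorems.

**Theorem 1.** *Let $A\ge12\cdot4^D$. There are $c,C>0$, depending only on $D,A,\rho$, with the following property. For $D\le\alpha\le2D$ and $2\le N\le\infty$, put $\delta=\alpha-D+1/\log N$. Then*
$$c\,\delta^{1/2}\le\mathcal R_1(\alpha,N)\le C\,\delta^{1/12}.$$
*If also $N\ge\rho$, then $c\,(\delta/m)^{1/2}\le\mathcal R_m(\alpha,N)\le Cm^{-1/2}$ for every $m\ge1$.*

The theorem follows from Theorems 2 and 4, as shown in Section 5.2.

## 3 SPECTRAL REPLICATES

In this section we build, from one path, many features whose sample covariance obeys a law of large numbers.

### 3.1 Dyadic Fourier features

The Hartley functions $h_x(\omega)=\cos(2\pi\omega^\top x)+\sin(2\pi\omega^\top x)$ form a real orthonormal basis of $L^2(\Omega)$. For bounded $K$, define the spectral process
$$Y(\varphi)=\sum_x\langle\varphi,h_x\rangle f(x).$$
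There is a finite, real, symmetric signed measure $\nu$ such that
$$\mathbb E\,Y(\varphi)Y(\psi)=\int\varphi(\omega)\psi(\xi)\,\nu(d\omega,d\xi)\tag{1}$$
for bounded Borel $\varphi,\psi$. Each of $\mu,\nu$ is a linear combination, with coefficients of modulus $1/2$, of the four images of the other under the reflections $(\omega,\xi)\mapsto(\pm\omega,\pm\xi)$. See Supplement 1.

Our estimators first add independent unit white noise to the data, and at the end subtract $\mathbf 1\{x=x'\}$. In the upper bounds, $Y$, $K$ and $\nu$ refer to the noisy process, while $k$ remains the kernel to be learned. Thus $I\preceq K\preceq BI$ for some $B$. If $k$ has envelope at most $A$, we take $B=2A+1$ and also have
$$|\nu|(E\times\Omega)\le B\,\mathrm{Leb}(E).\tag{2}$$

Let $\mathcal P_j$ be the partition of $\Omega$ into $2^j$ congruent boxes obtained by halving the coordinates cyclically. For $a,b\in\mathcal P_j$ put
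$$e_a=2^{j/2}\mathbf 1_a,\qquad u_a=Y(e_a),\qquad\theta_{ab}=\mathbb E\,u_au_b=2^j\nu(a\times b).$$
We call the $u_a$ the *features of level $j$*. Their covariance matrix lies between $I$ and $BI$, and they determine all coarser features linearly. A pair $(a,b)$ is *charged* if $|\nu|(a\times b)>0$. On a finite window we compute the features by truncating the sum defining $Y$.

### 3.2 Replicates and their covariance

Let $H_p(u;v)=(p!)^{-1/2}\,\mathbb E(u+\mathrm i\sqrt v\,Z)^p$, with $Z$ standard normal, be the normalized Hermite polynomial of variance $v$. For example, $H_3(u;v)=(u^3-3vu)/\sqrt6$. Mehler's identity states that
$$\mathbb E\,H_p(u_a;\theta_{aa})H_p(u_b;\theta_{bb})=\theta_{ab}^p.\tag{3}$$
The variances $\theta_{aa}$ are unknown, so we estimate them from finer features.

**Definition 3.** Fix an integer $L\ge1$. For odd $p\ge3$, the *spectral replicate* of order $p$ and level $j$ is
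$$Y_{p,j}(\varphi)=\sum_{a\in\mathcal P_j}\langle\varphi,e_a\rangle H_p(u_a;\hat v_a),\qquad\hat v_a=2^{-L}\sum_{a'\in\mathcal P_{j+L},\,a'\subset a}u_{a'}^2.$$

For $p=1$ all levels would approximate the same variable $Y(\varphi)$, and averaging them would gain nothing. For $p\ge3$ distant levels decorrelate.

**Lemma 1.** *Let $I\preceq K\preceq BI$ and let $p\ge3$ be odd. Let $\varphi,\psi$ be bounded by $2^{1+i/2}$ and supported in boxes $a_0,b_0\in\mathcal P_i$ respectively. Put $W=2^i\big(|\nu|(a_0\times a_0)+|\nu|(b_0\times b_0)\big)$. For every $d\ge1$,*
$$\Big\|\frac1d\sum_{j=i+1}^{i+d}\Big(Y_{p,j}(\varphi)Y_{p,j}(\psi)-\sum_{a,b\in\mathcal P_j}\langle\varphi,e_a\rangle\langle\psi,e_b\rangle\theta_{ab}^p\Big)\Big\|_2^2\le C_{p,B}\Big(2^{-L}+\frac{(1+W)L}{d}\Big).$$

*Proof.* See Supplement 2. ∎

## 4 LEARNING FROM ONE SAMPLE PATH

In this section we turn the replicates into estimators. Replicates see $\theta_{ab}^p$ in place of $\theta_{ab}$, so they suppress small covariances. On a thin support, the mass at level $j$ is shared by only $O(2^j)$ pairs. Most of it therefore comes from covariances that are not small.

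### 4.1 A thresholded periodogram

For an integer $q\ge2$ set
$$J=q^{12},\qquad d=q^9,\qquad L=q,\qquad\tau=q^{-3},\qquad g(t)=\frac{t^2}{t^2+\tau^2}.$$
For distinct $a,b\in\mathcal P_i$ define
$$T_{ab}=\frac1d\sum_{j=i+1}^{i+d}Y_{3,j}(e_a)Y_{3,j}(e_b),\qquad F_{ab}=u_au_b\,g(T_{ab}),$$
and put $F_{aa}=u_a^2$. The cubic replicates thus decide which entries $u_au_b$ of the bifrequency periodogram are kept. Let
$$\Phi_i=\sum_{a,b\in\mathcal P_i}\langle h_x,e_a\rangle\langle h_{x'},e_b\rangle F_{ab}.$$
The estimator $\hat k_q(x,x')$ is $J^{-1}\sum_{i=J+1}^{2J}\Phi_i-\mathbf 1\{x=x'\}$, clipped to $[-A,A]$.

**Theorem 2.** *Let $k$ be harmonizable with envelope at most $A$. Suppose that at most $\ell2^j$ pairs are charged at each level $j\le3J$. If $N\ge2^{15J}$ and $|x|,|x'|\le\rho$, then*
$$\mathbb E\,|\hat k_q(x,x')-k(x,x')|\le C_{D,A,\rho}\,\ell/q.$$

*Proof sketch.* Uncharged pairs contribute mean zero by independence and parity. They contribute little variance because $T_{ab}$ is small. A charged pair of substantial mass is kept unless the cubes of its finer covariances cancel. Cancellation uses up total variation, so it cannot be substantial at many levels. Supplement 3 gives the full proof. ∎

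With $q\asymp(\log N)^{1/12}$, the estimator remains consistent for covering numbers $o(r^{-D}\log^{1/12}(1/r))$.

### 4.2 Recovering the thin component

Replicates of higher order remove the need to know any constants. They also allow a dense support and a nuisance component of higher dimension.

**Theorem 3.** *There is a sequence of randomized estimators, depending only on $D$ and on one path observed on $\{|x|\le N\}$, with the following property. Let $k$ be harmonizable with $K$ bounded on $\ell^2(\mathbb Z^D)$. Suppose that $\mu=\mu_1+\mu_2$, where $\mu_1$ is concentrated on a countable union of thin sets and $\mu_2$ vanishes on every Borel set of Hausdorff dimension at most $D$. Then, almost surely and for all $x,x'$, the estimates converge as $N\to\infty$ to*
$$k_1(x,x')=\int e^{2\pi\mathrm i(\omega^\top x-\xi^\top x')}\,\mu_1(d\omega,d\xi).$$

*Proof.* See Supplement 4. ∎

When $\mu_2=0$ the whole kernel is recovered. Every absolutely continuous $\mu_2$ satisfies the condition on $\mu_2$, including the spectrum of a harmonizable mixture kernel.

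## 5 LIMITS OF KERNEL LEARNING

In this section we show that the exponent $D$ cannot be increased, and complete the proof of Theorem 1.

### 5.1 Random cascades

**Theorem 4.** *With $A,\alpha,N,\delta$ as in Theorem 1, we have $\mathcal R_m(\alpha,N)\ge c_D(\delta/m)^{1/2}$ for every $m\ge1$. The bound already holds for estimating $k(0,0)$.*

*Proof sketch.* We correlate two halves of the frequency domain along a random Cantor set. Most refinement steps keep two of the four children of a cell, and occasional steps keep all four. Steps of the first kind slowly increase the chi-squared divergence from white noise. Steps of the second kind contract it. Any positive frequency of the latter keeps the divergence small, provided the correlation is weak enough. Supplement 5 gives the full proof. ∎

### 5.2 Proof of Theorem 1

Theorem 4 gives both lower bounds. The sample covariance has error at most $A\sqrt{2/m}$, which gives the upper bound for $m$ paths.

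For $k\in\mathcal K_\alpha(A)$, at most $C2^{j\alpha/D}$ pairs are charged at level $j$. If $\delta>0$, take the largest integer $q$ with $15q^{12}\le1/\delta$. If $q\ge2$, then $N\ge2^{15J}$ and $J(\alpha-D)\le1$. Theorem 2 therefore applies with bounded $\ell$ and gives error $C\delta^{1/12}$. If $q<2$, then $\delta$ is bounded below and the zero estimator suffices. If $\delta=0$, let $q\to\infty$. ∎

### 5.3 Relation to earlier work

The closest published results that we know are those in Table 1. Under their stronger assumptions they estimate spectral densities, at much faster rates than ours. Theorem 4 shows that logarithmic rates are unavoidable over all of $\mathcal K_D(A)$.

Several ingredients have precedents. Hermite functionals of Gaussian fields are classical (Breuer and Major, 1983). Covariance thresholding with independent samples is studied by Bickel and Levina (2008). The proof of Theorem 3 combines polynomial approximation with Hermite estimation, as in Cai and Low (2011). The threshold resembles the change of regime for sparse linear functionals, which occurs when the sparsity is the square root of the dimension (Collier et al., 2017). Here $2^j$ of the $4^j$ pairs are charged.

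The lower bound uses the second-moment method with a random geometric alternative, as in Arias-Castro et al. (2008), and a determinant identity used by Cai et al. (2015). Its recursion resembles those for hierarchical disordered systems (Derrida et al., 1992) and correlated trees (Ganassali et al., 2024). Inequality (13) is a case of holomorphic hypercontractivity (Janson, 1983).

## 6 CONCLUSION

For centered Gaussian fields on a grid with a bounded spectral envelope, one path determines the kernel when the spectrum is thin, however irregular its support. Every larger power-law covering bound admits kernels that no finite number of paths can learn.

Our bounds do not identify the exact exponent in Theorem 1, which we place between $1/12$ and $1/2$. They also leave open covering numbers between $r^{-D}\log^{1/12}(1/r)$ and every $r^{-D-\varepsilon}$. The estimators establish what is possible, and their constants are not intended for practical sample sizes.

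## References

- M. Altamirano and F. Tobar (2022). Nonstationary multi-output Gaussian processes via harmonizable spectral mixtures. arXiv:2202.09233.
- E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- P. Bickel and E. Levina (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.
- P. Breuer and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13.
- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- T. Cai, Z. Ma and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161.
- O. Collier, L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
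- B. Derrida, V. Hakim and J. Vannimenus (1992). Effect of disorder on two-dimensional wetting. *J. Stat. Phys.* 66.
- L. Ganassali, L. Massoulié and G. Semerjian (2024). Statistical limits of correlation detection in trees. *Ann. Appl. Probab.* 34.
- S. Janson (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.* 21.
- S. Janson (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- A. Jawaid, A. Karatas and J. Seewig (2026). Regular Fourier features for nonstationary Gaussian processes. arXiv:2602.23006.
- K.-S. Lii and M. Rosenblatt (2002). Spectral analysis for harmonizable processes. *Ann. Statist.* 30, 258–297.
- K.-S. Lii and M. Rosenblatt (2006). Estimation for almost periodic processes. *Ann. Statist.* 34, 1115–1139.
- A. Napolitano (2003). Uncertainty in measurements on spectrally correlated stochastic processes. *IEEE Trans. Inform. Theory* 49.
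- S. Remes, M. Heinonen and S. Kaski (2017). Non-stationary spectral kernels. arXiv:1705.08736.
- Y.-L. K. Samo and S. Roberts (2015). Generalized spectral kernels. Preprint.
- Z. Shen, M. Heinonen and S. Kaski (2018). Harmonizable mixture kernels with variational Fourier features. arXiv:1810.04416.
- A. Wilson and R. Adams (2013). Gaussian process kernels for pattern discovery and extrapolation. *ICML*.

# Supplementary materials

## 1 Preliminaries

### 1.1 The real spectral measure

With $c=(1+\mathrm i)/2$ we have
$$e^{2\pi\mathrm i\omega^\top x}=c\,h_x(\omega)+\bar c\,h_x(-\omega),\qquad h_x(\omega)=\bar c\,e^{2\pi\mathrm i\omega^\top x}+c\,e^{-2\pi\mathrm i\omega^\top x}.$$
Substituting these identities in both variables gives the stated relations between $\mu$ and a measure $\nu$ satisfying $\int h_x\otimes h_{x'}\,d\nu=\mathbb Ef(x)f(x')$. These coefficients are real and symmetric, so $\nu$ is too.

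This proves (1) for trigonometric polynomials. It extends to bounded Borel functions by approximation in $L^2$ of the sum of Lebesgue measure and a marginal of $|\nu|$.

We write
$$V_j=\sum_{a,b\in\mathcal P_j}|\nu(a\times b)|.$$
These sums increase to the total variation $\|\nu\|$.

### 1.2 Gaussian inequalities

Let $\eta$ be a centered Gaussian vector with covariance between $I$ and $BI$. We use the following standard facts, whose constants do not depend on the dimension. Vectors and matrices carry Euclidean and Frobenius norms.

**(G1)** The Poincaré inequality: $\operatorname{Var}F(\eta)\le B\,\mathbb E|\nabla F|^2$. This needs only the upper covariance bound, and holds for any mean.

**(G2)** If $P$ is a polynomial of degree at most $n$ and $s<\infty$, then
$$\|P\|_s+\|\nabla P\|_s+\|\nabla^2P\|_s\le C_{n,s}\|P\|_2.$$
For identity covariance this follows from the Hermite expansion and hypercontractivity (Janson, 1997). The lower covariance bound transfers it to $\eta$.

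**(G3)** If the $P_a$ are odd polynomials of degree at most $n$ in disjoint groups of coordinates, then
$$\Big\|\sum_aP_a\Big\|_2^2\le C_{n,B}\sum_a\|P_a\|_2^2.$$
Indeed, the sum has mean zero and the gradients are orthogonal, so (G1) and (G2) apply.

**(G4)** If $\Sigma\succeq I/2$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $C\|\Sigma-\Sigma'\|_F$. This follows from Pinsker's inequality when the norm is small, and is trivial otherwise.

### 1.3 Finite windows

The Fourier coefficient of an interval's indicator at a nonzero integer $l$ is at most $1/(\pi|l|)$ in modulus. Hence, for $a\in\mathcal P_n$,
$$\sum_{|x|>N}\langle e_a,h_x\rangle^2\le D2^n/N.$$
Truncation therefore changes each covariance entry at level $n$ by at most $2B(D2^n/N)^{1/2}$. By (G4), the laws of the truncated and exact feature vectors satisfy
$$\mathrm{TV}\le C_DB\,2^{3n/2}N^{-1/2}\le C_DB\,2^{-n}\qquad\text{if }N\ge2^{5n}.\tag{4}$$
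We analyze exact features and apply (4) at the end.

## 2 Proof of Lemma 1

Constants in this section depend only on $p$ and $B$. Write $Y_j=Y_{p,j}$, and let $Y_j^\circ$ be the same sum with $\theta_{aa}$ in place of $\hat v_a$.

The coefficients $\varphi_a=\langle\varphi,e_a\rangle$ vanish unless $a\subset a_0$, and satisfy $\varphi_a^2\le4\cdot2^{i-j}$. The summand indexed by $a$ is an odd polynomial in the features of level $j+L$ inside $a$. By (G3) and (G2), both $Y_j(\varphi)$ and $Y_j^\circ(\varphi)$ are bounded in $L^8$. The same holds for $\psi$.

**Step 1: the estimated variances.** Let $\Gamma_j=\bigcup_{a\in\mathcal P_j}a\times a$. These sets decrease with $j$. We have $\operatorname{Var}\hat v_a\le2B^22^{-L}$ and
$$|\mathbb E\hat v_a-\theta_{aa}|\le\min\big\{B,\ 2^j|\nu|\big((a\times a)\setminus\Gamma_{j+L}\big)\big\}.$$
By Hölder's inequality and (G2),
$$\|H_p(u_a;\hat v_a)-H_p(u_a;\theta_{aa})\|_2\le C\|\hat v_a-\theta_{aa}\|_2.$$
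Applying (G3) and (G2) gives
$$\|Y_j(\varphi)-Y_j^\circ(\varphi)\|_4^2\le C\Big(2^{-L}+2^i|\nu|\big((a_0\times a_0)\cap(\Gamma_j\setminus\Gamma_{j+L})\big)\Big).$$
Each point belongs to at most $L$ of the sets $\Gamma_j\setminus\Gamma_{j+L}$. Thus replacing $Y_j$ by $Y_j^\circ$ changes the average in the lemma by a variable with second moment at most $C(2^{-L}+WL/d)$.

**Step 2: decorrelation of levels.** Put $Z_j=Y_j^\circ(\varphi)Y_j^\circ(\psi)$. By (3), its mean is the sum subtracted in the lemma.

Fix $j<j'$, and let $n=2^{j-i}$ and $n'=2^{j'-i}$. The variable $Z_j$ depends on at most $2n$ features. Decompose the vector $u$ of level-$j'$ features into its conditional expectation given these features and an independent remainder. Replace the conditional expectation by an independent copy, and call the result $\tilde u$.

Then $\tilde u$ has the law of $u$ and is independent of $Z_j$. Moreover $\mathbb E\,u_a\tilde u_b=\theta_{ab}-Q_{ab}$, where $0\preceq Q\preceq BI$ has rank at most $2n$. Thus $\|Q\|_F\le B\sqrt{2n}$. The block of $\theta$ inside $a_0$ has Frobenius norm at most $B\sqrt{n'}$.

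Let a tilde denote evaluation at $\tilde u$. Mehler's identity gives
$$\begin{aligned}\|Y_{j'}^\circ(\varphi)-\tilde Y_{j'}^\circ(\varphi)\|_2^2&=2\sum_{a,b}\varphi_a\varphi_b\big(\theta_{ab}^p-(\theta_{ab}-Q_{ab})^p\big)\\&\le\frac C{n'}\sum_{a,b\subset a_0}|Q_{ab}|\big(|\theta_{ab}|+|Q_{ab}|\big)\le C\sqrt{n/n'}.\end{aligned}$$
The first inequality uses $p\ge2$ and the boundedness of the entries. The same bound holds for $\psi$. Hölder's inequality with exponents $4,4,2$ now gives
$$|\operatorname{Cov}(Z_j,Z_{j'})|=|\mathbb E\,Z_j(Z_{j'}-\tilde Z_{j'})|\le C2^{-(j'-j)/4}.$$
Summing over $j,j'$ yields $\operatorname{Var}(d^{-1}\sum_jZ_j)\le C/d$. Together with Step 1, this proves the lemma. ∎

## 3 Proof of Theorem 2

The added noise charges every diagonal pair, so $\ell\ge1$. Fix $J<i\le2J$, put $M=2^i$, and write
$$\Phi_i=\frac1M\sum_{a,b\in\mathcal P_i}c_{ab}F_{ab},\qquad|c_{ab}|\le2.$$
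Replacing $h_x,h_{x'}$ by their box averages in (1) shows that
$$\frac1M\sum_{a,b}c_{ab}\theta_{ab}=k(x,x')+\mathbf 1\{x=x'\}+O(2^{-i/D}).\tag{5}$$

Let $\eta_a\in\mathbb R^R$, with $R=2^{d+L}$, collect the features of level $i+d+L$ inside $a$. For $a\ne b$, the variable $F_{ab}=F_{ba}$ is a function of $(\eta_a,\eta_b)$. It is odd in each argument, because $u_au_b$ and $T_{ab}$ are odd in each and $g$ is even.

By (2), Lemma 1 applies to $e_a,e_b$ with $W\le2B$. It gives
$$\|T_{ab}-t_{ab}\|_2\le Cq^{-4},\qquad t_{ab}=\frac1d\sum_{j=i+1}^{i+d}2^{i-j}\sum_{\substack{a',b'\in\mathcal P_j\\a'\subset a,\ b'\subset b}}\theta_{a'b'}^3.\tag{6}$$
We also use $|g(t)|\le|t|/\tau$, $|g'|\le1/\tau$ and $|g''|\le2/\tau^2$.

### 3.1 Bias

Diagonal terms are unbiased. If $(a,b)$ is uncharged, then $\eta_a$ and $\eta_b$ are independent, so $\mathbb EF_{ab}=0=\theta_{ab}$. For a charged pair with $a\ne b$, (6) gives
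$$|\mathbb EF_{ab}-\theta_{ab}g(t_{ab})|\le\|u_au_b\|_2\,\tau^{-1}\|T_{ab}-t_{ab}\|_2\le C/q.$$
These errors contribute at most $C\ell/q$ to the bias. It remains to bound the mass removed by $g$.

Fix a charged pair. Let $\langle\cdot\rangle$ denote the weighted sum in (6), restricted to charged subpairs. Thus $\langle\theta\rangle=\theta_{ab}$ and $\langle\theta^3\rangle=t_{ab}$. Put
$$\ell_{ab}=\langle1\rangle,\qquad\beta_{ab}=M\sum_{\substack{a',b'\in\mathcal P_{i+d}\\a'\subset a,\ b'\subset b}}|\nu(a'\times b')|-|\theta_{ab}|.$$
Summing over charged pairs gives
$$\frac1M\sum\ell_{ab}\le\ell,\qquad\frac1M\sum\beta_{ab}=V_{i+d}-V_i.$$

Suppose that $\theta_{ab}\ge0$; the other case is symmetric. Variation increases under refinement, so $\langle|\theta|\rangle\le\theta_{ab}+\beta_{ab}$. The negative parts therefore satisfy $\langle\theta_-\rangle\le\beta_{ab}/2$. All covariances are at most $B$ in modulus, so
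$$\langle|\theta|^3\rangle=t_{ab}+2\langle\theta_-^3\rangle\le|t_{ab}|+B^2\beta_{ab}.$$
Hölder's inequality gives
$$|\theta_{ab}|\le\ell_{ab}^{2/3}\big(|t_{ab}|+B^2\beta_{ab}\big)^{1/3}.$$
Now use $(1-g(t))|t|\le\tau$ and apply Hölder's inequality to the sum over charged pairs:
$$\frac1M\sum|\theta_{ab}|\big(1-g(t_{ab})\big)\le\ell^{2/3}\big(\tau\ell+B^2(V_{i+d}-V_i)\big)^{1/3}.\tag{7}$$
The average of $V_{i+d}-V_i$ over $J<i\le2J$ is at most $d\|\nu\|/J\le B\tau$. By concavity, the average of (7) is at most $C\ell/q$. With (5), this proves
$$\Big|\frac1J\sum_i\mathbb E\Phi_i-k(x,x')-\mathbf 1\{x=x'\}\Big|\le C\ell/q.\tag{8}$$

### 3.2 Variance

The diagonal part of $\Phi_i$ has variance at most $C/M$ by (G1). For the off-diagonal part $\Phi_i'$, (G1) gives
$$\operatorname{Var}\Phi_i'\le\frac B{M^2}\sum_a\mathbb E|G_a|^2,\qquad G_a=\sum_{b\ne a}(c_{ab}+c_{ba})\nabla_aF_{ab},\tag{9}$$
where $\nabla_a$ differentiates in $\eta_a$.

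We need two bounds on second derivatives. For an uncharged pair, $t_{ab}=0$. The chain rule, (6) and (G2) then give
$$\|\nabla^2F_{ab}\|_2\le C\big(q^{-4}/\tau+q^{-8}/\tau^2\big)\le C/q.\tag{10}$$
For any pair, $u_au_b$ and $T_{ab}$ are polynomials of degree at most six in $2R$ variables, with coefficients bounded by a fixed power of $R$. Also $\tau^{-2}\le R$. Hence, pointwise,
$$\|\nabla^2F_{ab}\|_F\le R^{C_0}(1+|\eta_a|+|\eta_b|)^{C_0}\tag{11}$$
for an absolute constant $C_0$.

Fix $a$ and condition on $\eta_a$. The other features remain Gaussian with covariance at most $BI$. Applying (G1) to each coordinate of $G_a$ gives
$$\mathbb E\big|G_a-\mathbb E[G_a\mid\eta_a]\big|^2\le16B\sum_{b\ne a}\mathbb E\|\nabla_b\nabla_aF_{ab}\|_F^2.$$

To bound the conditional mean, let $\Sigma_{ba}=\mathbb E\,\eta_b\eta_a^\top$ and write
$$\eta_b=\Sigma_{ba}\Sigma_{aa}^{-1}\eta_a+\zeta_b.$$
Here $\zeta_b$ is centered Gaussian and independent of $\eta_a$. Oddness gives $\mathbb E[(\nabla_aF_{ab})(\eta_a,\zeta_b)\mid\eta_a]=0$. By the mean value theorem and (11),
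$$\big\|\mathbb E[\nabla_aF_{ab}\mid\eta_a]\big\|_2\le CR^{C_1}\|\Sigma_{ba}\|_F\le CR^{C_1+1}M|\nu|(a\times b),$$
with $C_1$ absolute. Summing over $b$ and using (2) gives $\|\mathbb E[G_a\mid\eta_a]\|_2\le CR^{C_1+1}$.

Insert these bounds in (9). Use (10) for uncharged pairs, and (11) for the at most $\ell M$ charged pairs. For an absolute constant $C_2$,
$$\operatorname{Var}\Phi_i\le C\big(q^{-2}+\ell R^{C_2}/M\big)\le C\ell q^{-2},$$
because $R=2^{q^9+q}$ and $M\ge2^{q^{12}}$. The average over $i$ obeys the same variance bound.

Together with (8), this proves the theorem for exact features. Clipping cannot increase the error. Finally, (4) with $n=3J$ shows that truncation changes the risk by at most $C2^{-3J}$. ∎

## 4 Proof of Theorem 3

### 4.1 The estimator and its fluctuations

Define the polynomial $g_q$ and the coefficients $c_{q,p}$ by
$$g_q(\theta)=1-(1-\theta^2/q)^{q^2},\qquad\theta g_q(\theta)=\sum_pc_{q,p}\theta^p.$$
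Only odd powers $p\ge3$ occur in the sum. For $\theta^2\le q$,
$$0\le g_q(\theta)\le\min(1,q\theta^2),\qquad1-g_q(\theta)\le e^{-q\theta^2}.$$
For any integer $J\ge1$, take $L=\lceil\sqrt J\rceil$ and set
$$\tilde k_J=\sum_pc_{q,p}\,\frac1J\sum_{j=1}^JY_{p,j}(h_x)Y_{p,j}(h_{x'}).$$

For $z\in a\times b$ with $a,b\in\mathcal P_j$, write $\theta_j(z)=\theta_{ab}$. Let $\chi_j(z)$ be the average of $h_x\otimes h_{x'}$ over that cell, and put
$$\kappa_J=\frac1J\sum_{j=1}^J\int\chi_j\,g_q(\theta_j)\,d\nu.$$
Apply Lemma 1 with $i=0$ and $d=J$, followed by (G2). Whenever $B^2\le q$ and $\|\nu\|\le q$,
$$\|\tilde k_J-\kappa_J\|_8\le C(q)J^{-1/4},$$
where $C(q)$ depends only on $q$.

Choose $q=q_J\to\infty$ so slowly that $q_J\le\sqrt J$ and $C(q_J)\le J^{1/16}$ for large $J$. This choice does not involve the kernel. For each admissible kernel, $\mathbb E|\tilde k_J-\kappa_J|^8\le J^{-3/2}$ for large $J$.

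Compute $\tilde k_J$ from the window of radius $2^{10J}$. By (4) with $n=2J$, truncation changes probabilities by a summable sequence. Markov's inequality and the Borel–Cantelli lemma give $\tilde k_J-\kappa_J\to0$ almost surely.

Given $N$, we output $\tilde k_J-\mathbf 1\{x=x'\}$ for the largest $J$ with $2^{10J}\le N$, and zero if there is none.

### 4.2 The deterministic limit

Let $E_*$ be the union of the closures of the given thin sets, the diagonal, and all their reflections. It is a countable union of compact thin sets, so its Hausdorff dimension is at most $D$. The restriction of $\nu$ to $E_*$ therefore represents $k_1+\mathbf 1\{x=x'\}$. Its restriction to the complement vanishes on sets of dimension at most $D$.

Since $\chi_j\to h_x\otimes h_{x'}$ uniformly, it suffices to prove that
$$\bar g_J:=\frac1J\sum_{j=1}^Jg_{q_J}(\theta_j)\longrightarrow\mathbf 1_{E_*}\quad\text{in }L^1(|\nu|).$$

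*On $E_*$.* A compact thin set $E$ meets at most $C_E2^j$ cells of level $j$. For every $\varepsilon>0$,
$$|\nu|\big(E\cap\{|\theta_j|<\varepsilon\}\big)\le\varepsilon C_E+\|\nu\|-V_j.$$
Where $|\theta_j|\ge\varepsilon$, we have $1-g_{q_J}(\theta_j)\le e^{-q_J\varepsilon^2}$ for large $J$. Hence
$$\limsup_J\int_E(1-\bar g_J)\,d|\nu|\le\varepsilon C_E.$$
Let $\varepsilon\to0$. The convergence extends to the countable union $E_*$ because $|\nu|$ is finite.

*Off $E_*$.* At most $\|\nu\|2^{(1+\varepsilon)j}$ cells have $|\theta_j|\ge2^{-\varepsilon j}$, and each has diameter $O(2^{-j/D})$. The points lying in infinitely many such cells thus form a set of Hausdorff dimension at most $(1+\varepsilon)D$. The intersection of these sets over rational $\varepsilon>0$ has dimension at most $D$.

Consequently $\sum_j\theta_j(z)^2<\infty$ for $|\nu|$-almost every $z\notin E_*$. At these points,
$$0\le\bar g_J(z)\le\frac{q_J}J\sum_j\theta_j(z)^2\longrightarrow0.$$
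Dominated convergence completes the proof. ∎

## 5 Proof of Theorem 4

No noise is added in this section. We may assume that $\delta>0$.

### 5.1 The random kernel

Let $s=\lceil D/(\alpha-D)\rceil$, with $s=\infty$ if $\alpha=D$. Write $\mathcal P_1=\{a_1,a_2\}$ and give the cell $a_1\times a_2$ mass $1/2$. Each cell of level $j$ has a $2\times2$ array of children. We distribute its mass as follows.

- If $j$ is a multiple of $s$, take a *full step*: divide the mass equally among all four children.
- Otherwise take a *sparse step*: choose the diagonal or the antidiagonal pair by a fair coin, and divide the mass equally between these two children.

All coins are independent. Let $\gamma_n$ spread the level-$n$ masses uniformly within their cells. Its marginals are Lebesgue measure on $a_1$ and on $a_2$. The measures converge weakly to a measure $\gamma$ with the same marginals and the prescribed cell masses.

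For $0<\epsilon\le1/2$, let $\lambda$ be Lebesgue measure transported to the diagonal, and set
$$\nu_\gamma=\lambda+\epsilon(\gamma+\gamma^\top),\qquad k_\gamma(x,x')=\int h_x\otimes h_{x'}\,d\nu_\gamma.$$
By the Cauchy–Schwarz inequality, the covariance operator lies between $(1-\epsilon)I$ and $(1+\epsilon)I$. The envelope is at most $4$.

At most $2^{n(1+1/s)}\le2^{n\alpha/D}$ cells survive at level $n$. Taking $n$ to be a multiple of $D$, we cover the support of $\gamma$ by $4^Dr^{-\alpha}$ cubes of side $r$. Including the transpose, the diagonal and the reflections shows that $k_\gamma\in\mathcal K_\alpha(A)$.

White noise also belongs to this class. Its variance at the origin is $1$, whereas $k_\gamma(0,0)=1+\epsilon$.

### 5.2 Reduction to a determinant

Suppose first that $N<\infty$. Put
$$n=\lceil C_3\log N\rceil,\qquad0<t\le\frac1{3600\min(s,n)},\qquad\epsilon=\sqrt{t/m}.$$
On the observation window, $|k_\gamma-k_{\gamma_n}|\le C_D\epsilon N2^{-n/D}$. By (G4), the corresponding laws of $m$ paths are within $C_DN^{D+1}2^{-n/D}$ in total variation. Choose $C_3=C_3(D)$ so that this is at most $1/4$.

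Under $k_{\gamma_n}$, the features of level $n$ have covariance
$$\begin{pmatrix}I&\epsilon S\\\epsilon S^\top&I\end{pmatrix},\qquad S_{ab}=2^n\gamma(a\times b),$$
where $S$ is doubly stochastic. The orthogonal complement of these features is independent white noise, so it carries no information.

For symmetric matrices $H,H'$ of operator norm less than one, Gaussian integration gives
$$\int\frac{p_{I+H}\,p_{I+H'}}{p_I}=\det(I-HH')^{-1/2},$$
where $p_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. Let $S'$ be an independent copy of $S$. The chi-squared divergence of the mixture over $\gamma_n$ from white noise therefore satisfies
$$1+\chi^2=\mathbb E\det(I-\epsilon^2S'^\top S)^{-m}\le\mathbb E\det(I-tS'^\top S)^{-1}.\tag{12}$$
The inequality follows by expanding the logarithm, since all traces $\operatorname{tr}(S'^\top S)^l$ are nonnegative.

Let $\Pi$ be the orthogonal projection onto constant vectors, and put $\Delta=S-\Pi$. Then $\mathbb E\Delta=0$, $\Delta\Pi=\Pi\Delta=0$, and $\Delta$ has operator norm at most one. Define the entire function
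$$\Psi(z,w)=\mathbb E_S\exp(\sqrt t\,z^\top\Delta w)=1+G(z,w),\qquad v=\|G\|_2^2.$$
Norms now refer to independent standard complex Gaussian vectors $z,w$, with $\mathbb E|z_l|^2=\mathbb E|w_l|^2=1$. The bound $|\Psi|\le e^{\sqrt t(|z|^2+|w|^2)/2}$ justifies all the integrations below.

By the mean value property, $G$ integrates to zero in either argument. Gaussian integration gives $1+v=\mathbb E\det(I-t\Delta'^\top\Delta)^{-1}$. The right side of (12) is thus $(1+v)/(1-t)$.

### 5.3 The recursion

We prove that $v\le t$ by building $S$ from the finest level upward. The initial matrix is $(1)$, for which $v=0$. Given independent copies $S_{pq}$ of the current matrix, a sparse step produces
$$\begin{pmatrix}S_{11}&0\\0&S_{22}\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}0&S_{12}\\S_{21}&0\end{pmatrix}$$
with equal probability. A full step produces $\frac12(S_{pq})_{p,q=1,2}$.

Assume that $v\le t$, and mark quantities after the step by a star. Split $z=(z_1,z_2)$ and $w=(w_1,w_2)$. Subscripts $pq$ on a function mean evaluation at $(z_p,w_q)$.

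**Sparse step.** Let $\mathbf e$ be the constant unit vector of the current size. Put $z_0=\mathbf e^\top(z_1-z_2)/\sqrt2$, and define $w_0$ likewise. These are standard complex Gaussians, independent of all the $\Psi_{pq}$. Direct substitution gives
$$\Psi^*=\tfrac12\big(e^{\sqrt t\,z_0w_0}\Psi_{11}\Psi_{22}+e^{-\sqrt t\,z_0w_0}\Psi_{12}\Psi_{21}\big).$$
On expanding the cross term, we find
$$\mathbb E\,\Psi_{11}\Psi_{22}\overline{\Psi_{12}\Psi_{21}}=1+\mathbb E\,G_{11}G_{22}\overline{G_{12}G_{21}}.$$
Every other term vanishes, because it contains a vector that occurs in exactly one factor. The last expectation has modulus at most $v^2$, by the Cauchy–Schwarz inequality and independence. Also
$$\mathbb E\exp\big(\sqrt t\,(z_0w_0\pm\overline{z_0w_0})\big)=\frac1{1\mp t}.$$
It follows that
$$1+v^*\le\frac{(1+v)^2}{2(1-t)}+\frac{1+v^2}{2(1+t)}=\frac{1+v^2}{1-t^2}+\frac v{1-t}.$$
Since $v\le t\le1/3600$, we obtain $v^*\le v+4t^2$.

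**Full step.** Write $\zeta=(z,w)$ for the argument of $G$, and set $\tilde G(\zeta)=G(\zeta/\sqrt2)$. Then
$$\Psi^*=\prod_{p,q}(1+\tilde G_{pq}).$$
Because $\mathbb E\Delta=0$, the function $G$ is a sum of orthogonal homogeneous terms of total degree at least four. Hence $\|\tilde G\|_2^2\le v/16$.

For an independent copy $\zeta'$, the mean value property gives
$$\tilde G(\zeta)^2=\mathbb E_{\zeta'}\Big[G\Big(\frac{\zeta+\zeta'}{\sqrt2}\Big)G\Big(\frac{\zeta-\zeta'}{\sqrt2}\Big)\Big].$$
The two arguments on the right are independent standard Gaussians. Jensen's inequality therefore yields
$$\|\tilde G\|_4\le\sqrt v.\tag{13}$$

Expand $\Psi^*-1$. Its four linear terms are orthogonal, so their sum has norm at most $\sqrt v/2$. In a product of $l\ge2$ factors, separate the factors indexed by $11,22$ from those indexed by $12,21$. The factors within each group are independent. By the Cauchy–Schwarz inequality and (13), the product has $L^2$ norm at most $v^{l/2}$. Consequently
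$$\sqrt{v^*}\le\tfrac12\sqrt v+6v+4v^{3/2}+v^2\le\sqrt{v/2},$$
where we used $v\le1/3600$.

A run of sparse steps has length at most $\min(s,n)$, so it increases $v$ by at most $t/900$. Initially, and after each full step, $v\le t/2$. Induction gives $v\le t$ throughout.

### 5.4 The risk bound

By (12), $\chi^2\le2t/(1-t)$. The mixture over $\gamma_n$ is therefore within $1/4$ of white noise in total variation. The mixture over $\gamma$ is within $1/2$ on the observation window.

For any estimator of $k(0,0)$,
$$\mathbb E_{\mathrm{white}}|\hat k-1|+\mathbb E_{\mathrm{mixture}}|\hat k-1-\epsilon|\ge\epsilon(1-\mathrm{TV})\ge\epsilon/2.$$
Its worst-case risk is thus at least $\epsilon/4$. Take the largest permitted $t$. Since $\min(s,n)\le C_D/\delta$, this gives the claimed bound for finite $N$.

For $N=\infty$ we have $\alpha>D$, and we take $t=1/(3600s)$. The same random kernel then satisfies the total variation bound $1/2$ on every finite window. These windows generate the $\sigma$-field of the complete paths, so the bound holds for complete paths too. The same risk inequality finishes the proof. ∎
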